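# THE HYBRID EXTRAGRADIENT METHOD WITH UNRESTRICTED CONTROL CONVERGES FOR THREE SPLIT VARIATIONAL INEQUALITIES BUT CAN DIVERGE FOR FOUR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the hybrid (CQ) extragradient algorithm for a consistent finite family of generalized split feasibility problems, when the problems are processed in an arbitrary order, each infinitely often. With the usual step sizes, the iterates converge strongly to the nearest common solution if there are at most three problems, or if the space is finite dimensional. In every infinite dimensional Hilbert space, we construct four problems and an order for which the iterates do not even converge weakly. At the endpoint of the step size range, the algorithm contains Haugazeau's projection method. We show that this method can diverge for three closed convex cones in $\mathbb R^4$, although it converges for any two intersecting closed convex sets. Storing one more half-space removes both failures.

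**Keywords.** Haugazeau's method; Hybrid extragradient method; Split variational inequalities; Strong convergence; Unrestricted control.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 47J20.

## 1. INTRODUCTION

Let $A:H_1\to H_2$ be a nonzero bounded linear operator between real Hilbert spaces. For $i=1,\dots,N$, fix a nonempty closed convex set $M_i\subset H_1$, a monotone $L$-Lipschitz mapping $B_i:M_i\to H_1$, and a nonexpansive mapping $T_i:H_2\to H_2$. Write $VI(M_i,B_i)$ for the set of $z\in M_i$ with $\langle B_iz,w-z\rangle\ge0$ for all $w\in M_i$. The $i$th generalized split feasibility problem has the solution set
$$\Gamma_i=\{z\in VI(M_i,B_i):\ T_iAz=Az\}.\tag{1.1}$$
We seek a point of $\mathcal D=\bigcap_i\Gamma_i$, which is assumed to be nonempty. If $T_i=P_{Q_i}(I-\mu\mathcal F_i)$, where $Q_i$ is closed and convex, $\mathcal F_i$ is $\eta$-inverse strongly monotone and $0<\mu<2\eta$, then (1.1) is a split variational inequality in the sense of Censor, Gibali and Reich [6].

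In 2017, Tian and Jiang [16] considered the mapping $S_i$ defined by
$$
\begin{cases}
y=P_{M_i}\big(x-\lambda A^*(I-T_i)Ax\big),\\
u=P_{M_i}(y-\delta B_iy),\\
S_ix=P_{M_i}(y-\delta B_iu),
\end{cases}
\qquad 0<\lambda<\frac1{\|A\|^2},\quad 0<\delta<\frac1L,\tag{1.2}
$$
and proved that its iterates converge weakly to a point of $\Gamma_i$.

A standard route to strong convergence is the hybrid method of Haugazeau [11], developed in [2, 8, 14]. Given nonempty sets $I_n\subset\{1,\dots,N\}$, called the *control*, it reads
$$
\begin{cases}
x_1=v,\\
C_n=\{z:\ \|S_ix_n-z\|\le\|x_n-z\|\ \text{ for all } i\in I_n\},\\
W_n=\{z:\ \langle z-x_n,v-x_n\rangle\le0\},\\
x_{n+1}=P_{C_n\cap W_n}v.
\end{cases}\tag{1.3}
$$
In 2019, Chidume and Nnakwe obtained the following result.

**Theorem 1.1.** ([7, Theorem 3.1]) *If the $S_i$ are given by (1.2) and $I_n=\{1,\dots,N\}$ for every $n$, then the sequence (1.3) converges strongly to $P_{\mathcal D}v$.*

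Their proof passes through the estimate
$$\|x_m-x_n\|^2\le\|x_m-v\|^2-\|x_n-v\|^2,\qquad m>n,\tag{1.4}$$
see [7, (3.10)]. This is equivalent to $x_m\in W_n$, which the construction guarantees only for $m=n+1$. That case is enough for Theorem 1.1, by Lemma 2.4 below.

The full estimate would give much more, because the argument for it does not involve the control. Call a control *fair* if every index belongs to infinitely many $I_n$. By (1.4), the sequence would be Cauchy, and it would converge to a solution under every fair control. The problems could then be processed whenever their data became available, with no bound on the waiting times. We ask whether this conclusion is true.

The deterministic convergence theorems for (1.3) known to us restrict the control, for example by bounding the waiting times or by selecting a most violated constraint; see [2, 8]. Without the hybrid step, the question is classical. Amemiya and Ando [1] proved weak convergence of unrestricted products of projections onto finitely many closed subspaces. Norm convergence can fail for three subspaces [13]. Dye and Reich [9] proved weak convergence for three intersecting closed convex sets, and Borodin and Kopecká [5] studied the weak cluster points for more sets. In finite dimensions, fair products of finitely many firmly nonexpansive mappings with a common fixed point always converge [17]. These positive results rest on Fejér monotonicity, which (1.3) lacks.

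In this paper, we find the exact number of problems for which every fair control works.

1. With the mappings (1.2), the sequence (1.3) converges strongly to $P_{\mathcal D}v$ under every fair control if $N\le3$, and also for any $N$ if $\dim H_1<\infty$.
2. For $N=4$ and $\dim H_1=\infty$, it can have several weak cluster points, none of them a solution.
3. At the excluded endpoint $\lambda=\|A\|^{-2}$, it can diverge with $N=3$ in $\mathbb R^4$. The example is an instance of Haugazeau's method with metric projections. Thus the hybrid step can turn a convergent method into a divergent one.

Section 2 collects standard facts. Section 3 proves these results for general mappings and gives a modification of (1.3) that converges under every fair control. Section 4 contains the applications, and Section 5 discusses the scope of the results.

## 2. PRELIMINARIES

Throughout, $H$ is a real Hilbert space, $\rightharpoonup$ denotes weak convergence, $F(S)$ is the fixed point set of $S$, and $t_+=\max\{t,0\}$.

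**Definition 2.1.** Let $\kappa\ge0$. A mapping $S:H\to H$ with $F(S)\neq\emptyset$ is *$\kappa$-admissible* if
$$\|Sx-z\|^2\le\|x-z\|^2-\kappa\|x-Sx\|^2\qquad(x\in H,\ z\in F(S)),\tag{2.1}$$
and if $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$ imply $x\in F(S)$.

The set $F(S)$ is then closed and convex. A mapping $x\mapsto x+w(x)$, defined on a subset of $H$, is *firmly nonexpansive* if
$$\langle w(x)-w(x'),x'-x\rangle\ge\|w(x)-w(x')\|^2\tag{2.2}$$
for all $x,x'$ in its domain. By the demiclosedness principle, a nonexpansive mapping of $H$ with a fixed point is $0$-admissible, and a firmly nonexpansive one is $1$-admissible [3].

**Lemma 2.1.** (Kirszbraun–Valentine, see [3]) *A firmly nonexpansive mapping from a subset of $H$ into $H$ has a firmly nonexpansive extension to $H$.*

**Lemma 2.2.** (Karush–Kuhn–Tucker) *Let $f_1,\dots,f_k$ be continuous affine functions, and let $x$ belong to $C=\{z:f_j(z)\ge0\text{ for all }j\}$. Then $x=P_Cv$ if and only if $x-v=\sum_j\mu_j\nabla f_j$ for some $\mu_j\ge0$ with $\mu_jf_j(x)=0$.*

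**Lemma 2.3.** *If $\Gamma_i\ne\emptyset$, then the mapping $S_i$ in (1.2) is $\kappa$-admissible for some $\kappa>0$, and $F(S_i)=\Gamma_i$.*

*Proof.* By [7, (3.3) and (3.7)], there is $c>0$ such that, for all $x\in H_1$ and $z\in\Gamma_i$,
$$\|S_ix-z\|^2\le\|x-z\|^2-c\big(\|x-y\|^2+\|y-u\|^2+\|u-S_ix\|^2\big).$$
Hence $\Gamma_i\subset F(S_i)$, and (2.1) holds for $z\in\Gamma_i$ with $\kappa=c/3$.

Let $x_n\rightharpoonup x$ and $x_n-S_ix_n\to0$. The same inequality gives $x_n-y_n\to0$ and $y_n-u_n\to0$. The mapping $P_{M_i}(I-\lambda A^*(I-T_i)A)$ is nonexpansive, with fixed point set $M_i\cap A^{-1}F(T_i)$ [16]. So $x$ belongs to that set. For $w\in M_i$, the projection inequality for $u_n$ gives $\liminf\langle B_iy_n,w-y_n\rangle\ge0$. By monotonicity, $\langle B_iw,w-x\rangle\ge0$, and Minty's lemma yields $x\in\Gamma_i$. Constant sequences show that $F(S_i)\subset\Gamma_i$. $\square$

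For general admissible mappings, put $\mathcal D=\bigcap_iF(S_i)$ and $J(a)=\{i:a\in F(S_i)\}$.

**Lemma 2.4.** *Let $S_1,\dots,S_N$ be $0$-admissible, $\mathcal D\ne\emptyset$, $v=0$ and $x^*=P_{\mathcal D}0$. For any control, (1.3) is well defined and has the following properties.*

1. *$\mathcal D\subset C_n\cap W_n$, the norms $\|x_n\|$ increase to some $r\le\|x^*\|$, and $x_{n+1}-x_n\to0$.*
2. *If $n_k\to\infty$ and $x_{n_k}\rightharpoonup a$, then $I_{n_k-1}\cup I_{n_k}\subset J(a)$ for large $k$.*
3. *If $\mathcal D$ contains a point of norm at most $r$, then $x_n\to x^*$.*

*Proof.* We have $\mathcal D\subset C_n$ by (2.1), and $C_n\cap W_n\subset W_{n+1}$ by the projection inequality. Induction gives $\mathcal D\subset W_n$. Moreover,
$$\|z-x_n\|^2\le\|z\|^2-\|x_n\|^2\qquad(z\in W_n).\tag{2.3}$$
Taking $z=x_{n+1}$ and $z=x^*$ proves (1) and (3). For $i\in I_n$, we have $\|S_ix_n-x_n\|\le2\|x_{n+1}-x_n\|\to0$, which proves (2). $\square$

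**Lemma 2.5.** *There are a separable real Hilbert space $E$ and a smooth curve $\gamma:\mathbb R\to E$, with bounded derivatives, such that*
$$\langle\gamma(s),\gamma(t)\rangle=\operatorname{sech}(t-s),\qquad \gamma(t)\rightharpoonup0\quad(t\to\infty).$$
*In particular, $\|\gamma\|=\|\gamma'\|=1$ and $\langle\gamma'(s),\gamma(t)\rangle=G(t-s)$, where $G(\tau)=\operatorname{sech}\tau\tanh\tau$.*

*Proof.* Take $\gamma(t)(\xi)=e^{\mathrm it\xi}$ in $L^2\big(\mathbb R,\frac12\operatorname{sech}(\pi\xi/2)\,d\xi\big)$, with the real part of the usual inner product. The formula is the Fourier transform of $\operatorname{sech}$, and weak convergence follows from the Riemann–Lebesgue lemma. $\square$

## 3. MAIN RESULTS

### 3.1. Convergence of the hybrid method under fair control.

**Theorem 3.1.** *Let $S_1,\dots,S_N$ be $\kappa$-admissible with $\mathcal D\neq\emptyset$, and let the control be fair. The sequence (1.3) converges strongly to $P_{\mathcal D}v$ in each of the following cases:*

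(a) *$N\le2$;*

(b) *$\kappa>0$ and $N=3$;*

(c) *$\kappa>0$ and $\{x_n\}$ is relatively compact, as it is when $\dim H<\infty$.*

Step 1 below supplies a substitute for Fejér monotonicity. Step 2 adapts the passage from one weak cluster point to the next that is used for products of projections in [5].

*Proof.* Translate so that $v=0$, and suppose that $x_n\not\to x^*$. By Lemma 2.4,
$$\mathcal D\cap\{z:\|z\|\le r\}=\emptyset.\tag{3.1}$$
If $N\le2$, then $I_{n-1}\cup I_n$ contains every index for infinitely many $n$. Some weak cluster point therefore lies in $\mathcal D$, contrary to (3.1). This proves (a).

Assume now that $\kappa>0$. We have $r>0$, since otherwise $x_n\equiv0$ and fairness gives $0\in\mathcal D$.

Step 1. *Put $\sigma_n=\langle x_n,x^*-x_n\rangle$. If $x_n\ne0$, then $\sigma_n>0$, and*
$$\frac{\langle x_{n+1},x_{n+1}-z\rangle_+}{\sigma_{n+1}}\le\frac{\langle x_n,x_n-z\rangle_+}{\sigma_n}\qquad\text{whenever } I_n\subset J(z).\tag{3.2}$$

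Let $f_i(z)=\frac12(\|x_n-z\|^2-\|S_ix_n-z\|^2)$. Lemma 2.2 provides multipliers $\mu,\mu_i\ge0$ with
$$x_{n+1}=\mu x_n+\sum_{i\in I_n}\mu_i(S_ix_n-x_n).\tag{3.3}$$
For all $z\in H$,
$$\langle x_{n+1},z-x_{n+1}\rangle=\mu\langle x_n,z-x_n\rangle+\sum_{i\in I_n}\mu_if_i(z),\tag{3.4}$$
because both sides are affine, have the same gradient, and vanish at $x_{n+1}$. Taking $z=x^*$ and using (2.1), we get
$$\sigma_{n+1}\ge\mu\sigma_n+\frac\kappa2\sum_{i\in I_n}\mu_i\|S_ix_n-x_n\|^2.$$
Assume inductively that $x_n=0$ or $\sigma_n>0$. If $\sigma_{n+1}=0$, every term on the right of (3.3) vanishes, and $x_{n+1}=0$. This proves the positivity.

When $x_n\ne0$, we also obtain $\mu\le\sigma_{n+1}/\sigma_n$. If $I_n\subset J(z)$, then all $f_i(z)$ in (3.4) are nonnegative, and (3.2) follows.

Step 2. *We construct a chain of weak cluster points.*

The sequence $\{\sigma_n\}$ is bounded and eventually positive. So there are indices $n(0,k)\to\infty$ with $\sigma_m\le2\sigma_{n(0,k)}$ for all $m\ge n(0,k)$. Passing to a subsequence, assume that $x_{n(0,k)}\rightharpoonup a_0$, and put $s_0=1$.

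Suppose that indices $n(j,k)\ge n(0,k)$ have been chosen so that, as $k\to\infty$,
$$x_{n(j,k)}\rightharpoonup a_j,\qquad \sigma_{n(j,k)}/\sigma_{n(0,k)}\to s_j\in(0,2].$$
By (3.1), the set $J(a_j)$ omits an index. By fairness, there is a first $n\ge n(j,k)$ with $I_n\not\subset J(a_j)$; call it $n(j+1,k)$. Lemma 2.4(2) shows that $n(j+1,k)>n(j,k)$ for large $k$. Pass to a further subsequence to obtain the limits $a_{j+1}$ and $s_{j+1}\in[0,2]$. Again by Lemma 2.4(2),
$$J(a_{j+1})\text{ contains an index in }J(a_j)\text{ and an index outside }J(a_j).\tag{3.5}$$
In particular, $a_{j+1}\ne a_j$.

Put $V_j=r^2-\|a_j\|^2\ge0$. Apply (3.2) with $z=a_j$ for $n(j,k)\le n<n(j+1,k)$, and let $k\to\infty$. This gives
$$0<\tfrac12\big(V_j+V_{j+1}+\|a_{j+1}-a_j\|^2\big)=r^2-\langle a_{j+1},a_j\rangle\le\frac{s_{j+1}}{s_j}V_j.\tag{3.6}$$
Thus $s_{j+1}>0$, and the construction continues.

Step 3. *We reach a contradiction.*

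In case (c), $x_{n(0,k)}\to a_0$ in norm. Then $V_0=0$, which contradicts (3.6).

In case (b), inequality (3.6) and $2t-1\le t^2$ give
$$\frac{V_{j+1}+\|a_{j+1}-a_j\|^2}{s_{j+1}^2}\le\frac{V_j}{s_j^2}.$$
Since $s_j\le2$, it follows that $\sum_j\|a_{j+1}-a_j\|^2\le4V_0$. By (3.5), the set $J(a_j)\cup J(a_{j+1})$ contains all three indices when $j\ge1$. Hence
$$\operatorname{dist}(a_j,F(S_i))\le\|a_{j+1}-a_j\|\to0\qquad(i=1,2,3).$$
Any weak cluster point of $\{a_j\}$ lies in $\mathcal D$ and has norm at most $r$, contrary to (3.1). $\square$

### 3.2. Divergence of the hybrid method for four mappings.

**Theorem 3.2.** *Let $H$ be infinite dimensional and let $0<\lambda\le1$. There are firmly nonexpansive mappings $T_1,\dots,T_4:H\to H$ with a common fixed point, and a fair control with one index at each step, such that the sequence (1.3), with $v=0$ and $S_i=(1-\lambda)I+\lambda T_i$, does not converge weakly. It stays at a positive distance from $\mathcal D$ and has no weak cluster point in $\mathcal D$.*

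These $S_i$ are $1$-admissible, so Theorem 3.1(b) is sharp.

We prescribe the iterates and then extend the mappings, following the approach of Genel and Lindenstrauss [10]. The iterates move slowly along a spherical curve, as in Hundal [12]. A curve defined by a positive definite kernel, in their case the Gaussian one, is used by Bauschke and Tung [4]. The additional difficulty here is that the curve must keep returning weakly to two different points. The next lemma makes this possible.

By a *colouring* we mean an assignment of a colour in $\{1,2,3,4\}$ to each interval $[j,j+1]$, $j=0,1,\dots$, such that adjacent intervals have different colours and each colour occurs infinitely often. A time $t$ has colour $i$ if it lies in an interval of colour $i$.

**Lemma 3.1.** *There are a colouring, a bounded path $a(t)$, $t\ge0$, in a separable Hilbert space, affine on each $[j,j+1]$, and a vector $\nu$ such that:*

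1. *$\langle a(j+1)-a(j),a(t)\rangle\ge0$ whenever $t\ge j+2$ has the colour of $[j,j+1]$;*
2. *the sequence $\{a(j)\}$ has two distinct weak cluster points;*
3. *$\langle\nu,a(t)-a(0)\rangle$ is at least $1$ at times of colour $2$, and at most $-1$ at times of colour $4$.*

*Proof.* Step 1. *A weakly null sequence.*

For $k\ge1$, let $\tau_k=1+\frac12+\dots+\frac1k$ and $\eta_k=(k+1)^{-2}$. Put $c_1=\frac14$ and $c_{k+1}=c_k(1-\eta_k)^{-2}$, so that $c_k\le1$. In $E$, define
$$u_k=c_k\gamma(\tau_k),\qquad g_k=(1-\eta_k)u_{k+1}-u_k.$$
Then $u_k\rightharpoonup0$, $\|g_k\|\le2$, and all $\langle u_k,u_m\rangle$ are positive. For $m\ge k$,
$$\langle g_k,u_m\rangle=c_kc_m\left(\frac{\operatorname{sech}(\tau_m-\tau_{k+1})}{1-\eta_k}-\operatorname{sech}(\tau_m-\tau_k)\right)>0.$$
For $m>k$ this follows from the monotonicity of $\operatorname{sech}$ on $[0,\infty)$. For $m=k$ it follows from $\operatorname{sech}t>1-t^2$, $t\neq 0$.

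Consider the compact subsets of the unit ball
$$\Delta_m=\{su_m+tu_{m+1}:\ s,t\ge0,\ \tfrac12\le s+t\le1\}.$$
We have shown that
$$\min_{q\in\Delta_m}\langle u_k,q\rangle>0\quad\text{for all }k,m,\qquad \min_{q\in\Delta_m}\langle g_k,q\rangle>0\quad\text{for }k\le m.\tag{3.7}$$

Step 2. *A polygonal path with three colours.*

Let $E'=\ell^2$. We choose positive integers $R_m$ and linearly independent vectors $\alpha_m,\beta_m\in E'$ inductively, so that for $k<m$,
$$\langle\alpha_m,\alpha_k\rangle=\langle\beta_m,\beta_k\rangle=0,\qquad \langle\beta_m,\alpha_k\rangle=-\langle\alpha_m,\beta_k\rangle=\frac2{R_m}.\tag{3.8}$$
The earlier vectors are independent, so their span contains $\alpha',\beta'$ with
$$\langle\alpha',\alpha_k\rangle=\langle\beta',\beta_k\rangle=0,\qquad\langle\beta',\alpha_k\rangle=-\langle\alpha',\beta_k\rangle=2\qquad(k<m).$$
Take orthonormal vectors $f,f'$ orthogonal to that span, and set
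$$\alpha_m=R_m^{-1}\alpha'+R_m^{-2/3}f,\qquad \beta_m=R_m^{-1}\beta'+R_m^{-2/3}f'.$$
This preserves independence and gives (3.8). With the earlier choices fixed, $\|\alpha_m\|^2+\|\beta_m\|^2=O(R_m^{-4/3})$. By (3.7), we can take $R_m$ so large that $\|\alpha_m\|,\|\beta_m\|\le1$ and, for all $q\in\Delta_m$ and $k<m$,
$$2\big(\|\alpha_m\|^2+\|\beta_m\|^2\big)\le\frac{\min\{\langle g_m,q\rangle,\ \eta_m\langle u_{m+1},q\rangle\}}{R_m},\qquad \frac2{R_m}\le\frac{\langle g_k,q\rangle}{R_k}.\tag{3.9}$$

Stage $k$ joins $u_k$ to $u_{k+1}$ in $E\oplus E'$. With $q_j=u_k+\frac j{R_k}(u_{k+1}-u_k)$, it consists of the coloured edges
$$q_j\ \xrightarrow{\ 1\ }\ q_j+\alpha_k\ \xrightarrow{\ 2\ }\ q_j+\frac{g_k}{R_k}+\beta_k\ \xrightarrow{\ 3\ }\ q_{j+1},\qquad 0\le j<R_k.$$
The $E$-component of each vertex lies in $\Delta_k$. The remaining data are as follows.

| Colour | Edge vector | $E'$-components of the endpoints |
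|---|---|---|
| 1 | $\alpha_k$ | $0,\ \alpha_k$ |
| 2 | $\beta_k-\alpha_k+g_k/R_k$ | $\alpha_k,\ \beta_k$ |
| 3 | $-\beta_k+\eta_ku_{k+1}/R_k$ | $\beta_k,\ 0$ |

For $i=1,2,3$, let $\mathcal K_i$ be the convex cone generated by the endpoints of all edges of colour $i$, in all stages.

Claim. *Each edge vector of colour $i$ has nonnegative inner product with every element of $\mathcal K_i$.*

Pair an edge vector from stage $k$ with an endpoint of the same colour from stage $m$. Let $q\in\Delta_m$ be the $E$-component of that endpoint.

For colour 1, the product is $0$ or $\|\alpha_k\|^2$.

For colour 3, it is at least $\eta_k\langle u_{k+1},q\rangle/R_k-|\langle\beta_k,\beta_m\rangle|$. This is nonnegative by (3.8) if $k\ne m$, and by (3.9) if $k=m$.

For colour 2 and $k\ne m$, formula (3.8) gives the same value at both endpoints:
$$\frac{\langle g_k,q\rangle+2}{R_k}\quad\text{if }k>m,\qquad\qquad \frac{\langle g_k,q\rangle}{R_k}-\frac2{R_m}\quad\text{if }k<m.$$
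The first is nonnegative because $\|g_k\|\,\|q\|\le2$, and the second by (3.9). The first inequality in (3.9) covers $k=m$. The claim is proved.

Step 3. *The return to $u_1$.*

The positive numbers $\langle u_k,u_1\rangle$ tend to zero, so $\langle g_k,u_1\rangle<0$ for some $k$. Let $\nu_0$ be the positive multiple of the colour 2 edge vector of that stage for which $\langle\nu_0,u_1\rangle=-1$. By the claim, $\langle\nu_0,\cdot\rangle\ge0$ on $\mathcal K_2$.

Since $u_k\rightharpoonup0$, there is a subsequence $z_m=u_{k_m}$ such that
$$|\langle\nu_0,z_m\rangle|\le\tfrac1{16},\qquad \langle z_m,u_1\rangle\le\tfrac18\|u_1\|^2,\qquad\langle z_m,z_{m'}\rangle\le\tfrac18\|u_1\|^2\quad(m\ne m').$$
Write $u_1\rightsquigarrow z_m$ for stages $1,\dots,k_m-1$. Let $a$ traverse the following path, taking one unit of time for each edge:
$$z_1+\tfrac14u_1\xrightarrow{1}z_1+\tfrac12u_1\xrightarrow{4}u_1\rightsquigarrow z_2\xrightarrow{1}z_2+\tfrac12u_1\xrightarrow{4}u_1\rightsquigarrow z_3\xrightarrow{1}\cdots$$
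This defines a colouring and a bounded path. Both $u_1$ and $0$ are weak cluster points of its vertices, which proves (2).

The new edges of colour 1 lie in $\mathcal K_1$. Their vectors are positive multiples of $u_1$, and $\langle u_1,\cdot\rangle\ge0$ on $\mathcal K_1$. Together with the claim, this proves (1) for colours 1, 2 and 3. For colour 4 and $m<m'$,
$$\langle\tfrac12u_1-z_m,u_1\rangle>0,\qquad \langle\tfrac12u_1-z_m,\ z_{m'}+\tfrac12u_1\rangle\ge\big(\tfrac14-\tfrac18-\tfrac1{16}\big)\|u_1\|^2>0.$$
Finally, $\langle\nu_0,a(0)\rangle\in[-\frac5{16},-\frac3{16}]$, whereas $\langle\nu_0,a(t)\rangle$ is at least $0$ in colour 2 and at most $-\frac7{16}$ in colour 4. So (3) holds with $\nu=8\nu_0$. $\square$

**Lemma 3.2.** *For the same colouring, there are a separable Hilbert space $H_0$, a continuous curve $p(t)$, $t\ge0$, on its unit sphere, and $\nu\in H_0$ such that:*

1. *$p$ is smooth on each $[j,j+1]$, with $\frac12\le\|p'\|\le2$ and with $p''$ bounded uniformly in $j$;*
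2. *$\langle p'(s),p(t)\rangle\ge\frac12G(t-s)$ whenever $s<t$ have the same colour and $s$ is not an integer;*
3. *$\langle p(s),p(t)\rangle\le\frac13$ whenever $t-s\ge2$;*
4. *assertions (2) and (3) of Lemma 3.1 hold with $p$ in place of $a$.*

*Proof.* Rescale $a$ and $\nu$ so that $\|a\|\le\varepsilon$, with $\varepsilon$ small. Then $\|a'\|\le2\varepsilon$. Using a new orthogonal copy of $E$, put
$$p(t)=a(t)+\varphi(t)\gamma(t),\qquad\varphi=\sqrt{1-\|a\|^2}.$$
On each interval, $\varphi-1$, $\varphi'$ and $\varphi''$ are $O(\varepsilon^2)$. Hence (1), (3) and (4) follow from Lemmas 2.5 and 3.1, since $\operatorname{sech}2<\frac13$.

To prove (2), write
$$\langle p'(s),p(t)\rangle=\big[\langle a'(s),a(t)\rangle+\varphi'(s)\varphi(t)\operatorname{sech}(t-s)\big]+\varphi(s)\varphi(t)G(t-s).$$
Suppose that $s$ and $t$ lie in one interval. The bracket vanishes at $t=s$, and its derivative in $t$ is $O(\varepsilon^2)$. It is therefore $O(\varepsilon^2)G(t-s)$, because $G(\tau)/\tau$ is bounded away from zero on $(0,1]$.

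Otherwise $t-s\ge1$ and $\langle a'(s),a(t)\rangle\ge0$. Since $\operatorname{sech}\tau\le G(\tau)/\tanh1$ for $\tau\ge1$, the bracket is at least $-O(\varepsilon^2)G(t-s)$. Thus (2) holds for small $\varepsilon$. $\square$

We next discretize the curve. Let $K>0$, let $n_0$ be a positive integer, and let $\Lambda\ge1$ be such that $e^\Lambda$ is an integer. For $n\ge n_0$, put
$$t_n=\frac1\Lambda\log\frac n{n_0},\qquad h_n=t_{n+1}-t_n,\qquad p_n=p(t_n),\qquad d_n=p_{n+1}-(1+Kh_n^2)p_n.$$
Every nonnegative integer is one of the $t_n$. Hence $[t_n,t_{n+1}]$ lies in a single coloured interval, whose colour we denote by $i(n)$.

We have $\frac1{2\Lambda n}\le h_n\le\frac1{\Lambda n}$. Also, the derivative of $\log\log(1+1/x)$ with respect to $\log x$ lies in $[-1,-\frac12]$ for $x\ge1$. Consequently,
$$\sum_{k\ge n}h_k^2\le4h_n,\qquad e^{-\Lambda(t_m-t_n)}\le\frac{h_m}{h_n}\le e^{-\Lambda(t_m-t_n)/2}\quad(m>n).\tag{3.10}$$

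**Lemma 3.3.** *Let $\theta,C>0$ and $K=576\,\theta$. One can choose $\Lambda$ so that the following holds for all sufficiently large $n_0$. Suppose that*
$$X_n=\rho_np_n,\qquad w_n=\rho_\infty\theta_nd_n,$$
*where $\rho_n\to\rho_\infty>0$, $|\rho_{n+1}-\rho_n|\le C\rho_\infty h_n^2$ and $|\theta_n-\theta|\le Ch_n$. Then, whenever $i(n)=i(m)$,*
$$\langle w_n-w_m,X_m-X_n\rangle\ge\|w_n-w_m\|^2,\qquad-\langle w_n,X_n\rangle\ge\|w_n\|^2.\tag{3.11}$$

*Proof.* By homogeneity, assume that $\rho_\infty=1$. We choose a number $\tau_0\in(0,1)$, then $\Lambda\ge2/\tau_0$, and then $n_0$. The constants in $O(\cdot)$ do not depend on these three choices. For large $n_0$,
$$0.9\le\rho_n\le1.1,\qquad \theta/2\le\theta_n\le2\theta,\qquad\|w_n\|\le6\theta h_n.$$
Since $-\langle d_n,p_n\rangle\ge Kh_n^2$, the second inequality in (3.11) holds. For the first, let $n<m$ and put $\tau=t_m-t_n\ge h_n$.

Case 1. *$\tau\le\tau_0$.*

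Both steps lie in the same interval $[j,j+1]$. Let $b$ be the right derivative of $p$ at $t_n$. Taylor's formula and $|\rho_m-\rho_n|\le Ch_n\tau$ give
$$X_m-X_n=\tau b+O(\tau^2),\qquad w_n-w_m=\theta(h_n-h_m)b+O(h_n\tau).$$
By (3.10), concavity and $\Lambda\tau_0\ge2$,
$$\frac{h_n\tau}{2\tau_0}\le h_n-h_m\le\Lambda\tau h_n\le\frac\tau n.$$
Therefore
$$X_m-X_n=\tau\big(b+O(\tau_0)\big),\qquad w_n-w_m=\theta(h_n-h_m)\big(b+O(\tau_0)\big).$$
Fix $\tau_0$ so that both error terms have norm at most $\frac18\le\|b\|/4$. The left side of the required inequality is then at least $\frac7{16}\theta(h_n-h_m)\tau\|b\|^2$. The right side is at most $\frac{25}{16}\theta^2(h_n-h_m)^2\|b\|^2$. So it suffices that $n_0\ge4\theta$.

Case 2. *$\tau>\tau_0$.*

Expanding the definition of $d_n$ gives
$$\langle d_n,X_m-X_n\rangle=\rho_m\int_{t_n}^{t_{n+1}}\langle p'(s),p_m\rangle\,ds+\rho_n\big(1-\langle p_{n+1},p_n\rangle\big)+Kh_n^2\big(\rho_n-\rho_m\langle p_n,p_m\rangle\big).$$
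Once $h_n\le\tau_0/2$, Lemma 3.2(2) bounds the first term below by $c_0h_ne^{-\tau}$, where $c_0>0$ depends only on $\tau_0$. The second term is nonnegative. By (3.10),
$$|\langle w_m,X_m-X_n\rangle|\le14\,\theta h_ne^{-\Lambda\tau/2}.$$
Fix $\Lambda$ so that $14e^{-\Lambda\tau/2}\le\frac14c_0e^{-\tau}$ for all $\tau\ge\tau_0$. Then
$$\langle w_n-w_m,X_m-X_n\rangle\ge\tfrac14\theta c_0h_ne^{-\tau}+\theta_nKh_n^2\big(\rho_n-\rho_m\langle p_n,p_m\rangle\big).$$
It remains to compare this with $\|w_n-w_m\|^2\le144\,\theta^2h_n^2$. If $\tau\ge2$, Lemma 3.2(3) shows that the last term is at least $\theta Kh_n^2/4=144\,\theta^2h_n^2$. If $\tau\le2$, the first term is at least a fixed positive multiple of $h_n$, and it dominates all the $O(h_n^2)$ terms when $n_0$ is large. $\square$

*Proof of Theorem 3.2.* Identify $H_0\times\mathbb R$ with a subspace of $H$, and $H_0$ with $H_0\times\{0\}$. Put
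$$z^*=(0,2),\qquad x^\circ=(\rho\,p(0),1),$$
where $0<\rho\le\frac14$ is so small that $1-\rho^2-\rho\|\nu\|\ge\rho/2$. The point $z^*$ will be a common fixed point.

Step 1. *Finitely many steps with indices 2 and 4 lead from $0$ to $x^\circ$.*

Consider the half-spaces
$$U_2=\{z:\langle x^\circ+\nu,z-x^\circ\rangle\ge0\},\qquad U_4=\{z:\langle x^\circ-\nu,z-x^\circ\rangle\ge0\},$$
and the bounded sets
$$Z_i=\{z^*\}\cup\{(\rho\,p(t),1):t\text{ has colour }i\},\qquad i=2,4.$$
The affine function defining $U_i$ is at least $\rho/2$ on $Z_i$. At $z^*$ this is the choice of $\rho$. At the other points its value is at least $\rho-2\rho^2$, by Lemma 3.2(4). By Lemma 2.2, $P_{U_2\cap U_4}0=x^\circ$.

Run (1.3) from $0$, alternating between the two mappings $(1-\lambda)I+\lambda P_{U_i}$. The iterates lie in the plane spanned by $x^\circ$ and $\nu$, and they converge to $x^\circ$ by Theorem 3.1(a). Choose an iterate close to $x^\circ$. A rotation in that plane followed by a dilation of $H$, both close to the identity, carries it exactly to $x^\circ$.

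The algorithm commutes with these transformations. We thus obtain half-spaces $U_2',U_4'$ and a finite run from $0$ to $x^\circ$ with the mappings $(1-\lambda)I+\lambda P_{U'_i}$. If the chosen iterate is close enough, then $U_i'$ contains the $2\omega$-neighbourhood of $Z_i$ for some $\omega>0$.

Delete the steps at which the current point already belongs to the half-space being used, since they do not move the point. At each remaining step, with current point $\xi$ and index $i$, prescribe
$$T_i\xi=P_{U_i'}\xi\neq\xi.\tag{3.12}$$
These finitely many data are fixed before $n_0$ is chosen.

Step 2. *The remaining iterates.*

Take $\theta=2/\lambda$ and $K=576\,\theta$. For convenience, number the remaining iterates by $n\ge n_0$. Starting from $\pi_{n_0}=\rho$ and $y_{n_0}=1$, define the scalars
$$\pi_{n+1}=\frac{\pi_n}{1+Kh_n^2},\qquad y_{n+1}=y_n\,\frac{1+\pi_n^2}{1+\pi_n\pi_{n+1}\langle p_n,p_{n+1}\rangle}.$$
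Put
$$\rho_n=y_n\pi_n,\qquad X_n=\rho_np_n,\qquad x_n=(X_n,y_n).$$
Then $x_{n_0}=x^\circ$, and direct substitution gives
$$\langle x_n,x_{n+1}-x_n\rangle=0,\qquad x_{n+1}=\frac{y_{n+1}}{y_n}\,x_n+\rho_{n+1}d_n.\tag{3.13}$$
Prescribe
$$T_{i(n)}x_n=x_n+w_n,\qquad w_n=\frac2\lambda\,\frac{\langle X_{n+1}-X_n,d_n\rangle}{\|d_n\|^2}\,d_n.\tag{3.14}$$

The following estimates hold for large $n_0$, with constants independent of $\Lambda$ and $n_0$. Both $\pi_{n+1}/\pi_n$ and $y_{n+1}/y_n$ equal $1+O(h_n^2)$. By (3.10), the sequences $\rho_n$ and $y_n$ have positive limits, and $\rho_n=\rho_\infty(1+O(h_n))$. Moreover,
$$\|d_n\|\ge h_n/4,\qquad X_{n+1}-X_n=\rho_{n+1}d_n+O(\rho_\infty h_n^2).$$
Hence $w_n=\rho_\infty(\theta+O(h_n))d_n$. The hypotheses of Lemma 3.3 hold with a constant $C$ independent of $\Lambda$, and we fix $\Lambda$ as in that lemma. As $n_0\to\infty$, we also have
$$\sup_{n\ge n_0}\big(\|x_n-(\rho\,p_n,1)\|+\|w_n\|\big)\to0.\tag{3.15}$$

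Step 3. *Construction of the mappings.*

In addition to (3.12) and (3.14), prescribe $T_iz^*=z^*$. We check (2.2) for every pair of points at which a given $T_i$ has been prescribed.

Since $w_n\in H_0$, pairs among $z^*$ and the points $x_n$ are covered by (3.11). Pairs among $z^*$ and the points $\xi$ are covered by the firm nonexpansiveness of $P_{U_i'}$.

For a pair $\xi,x_n$, put $g=P_{U_i'}\xi-\xi\neq0$. For large $n_0$, the ball of radius $\omega$ about $x_n$ lies in $U_i'$, by (3.15). Therefore
$$\langle g,x_n-\xi\rangle\ge\|g\|^2+\omega\|g\|.$$
There are only finitely many such $g$, and the $x_n$ are bounded. By (3.15), for large $n_0$ all these pairs satisfy $\langle g-w_n,x_n-\xi\rangle\ge\|g-w_n\|^2$.

In particular, the prescriptions are consistent. Lemma 2.1 extends each $T_i$ to a firmly nonexpansive mapping of $H$.

Step 4. *The sequence is generated by (1.3) and diverges.*

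We have $S_{i(n)}x_n=x_n+\lambda w_n$, and $w_n$ is a positive multiple of $d_n$. By (3.14), the control $I_n=\{i(n)\}$ gives
$$C_n=\{z:\langle d_n,z-x_{n+1}\rangle\ge0\}.$$
Now (3.13) and Lemma 2.2 show that $x_{n+1}=P_{C_n\cap W_n}0$. Together with Step 1, this is a run of (1.3) from $0$, and its control is fair.

Since $\rho_n\to\rho_\infty>0$ and $y_n$ converges, Lemma 3.2(4) gives two distinct weak cluster points of $\{x_n\}$. By Lemma 2.4(3), $\sup_n\|x_n\|<\operatorname{dist}(0,\mathcal D)$. The remaining assertions follow. $\square$

### 3.3. Divergence of Haugazeau's method in $\mathbb R^4$.

Let $K_i$ be nonempty closed convex sets. The reflections $S_i=2P_{K_i}-I$ are $0$-admissible, with $F(S_i)=K_i$. For $I_n=\{i\}$, they give
$$C_n=\{z:\langle z-P_{K_i}x_n,\ x_n-P_{K_i}x_n\rangle\le0\},$$
so that (1.3) is Haugazeau's method. By Theorem 3.1(a), it converges for two intersecting sets under every fair control. The next theorem shows that $\kappa>0$ is needed in both (b) and (c) of Theorem 3.1.

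**Theorem 3.3.** *There are closed convex cones $K_1,K_2,K_3\subset\mathbb R^4$, two of them half-spaces, a point $v$, and a fair control with one index at each step, for which the cluster points of Haugazeau's method form a circle.*

*Proof.* Step 1. *There is a bounded sequence $\{q_n\}_{n\ge0}$ in $\mathbb R^3$, with $q_{n+1}\ne q_n$, whose cluster points form a circle and which satisfies*
$$\langle q_n,q_{n+1}-q_n\rangle=0,\qquad\inf_{m\ne n,\,n+1}\langle q_n,q_n-q_m\rangle>0\qquad(n\ge0).\tag{3.16}$$

Consider the spherical spiral
$$u(t)=\frac{(\cos t,\ \sin t,\ e^{-t})}{\sqrt{1+e^{-2t}}},\qquad t\ge0.$$
Its derivative is bounded, Lipschitz and bounded away from zero. So there is $\tau>0$ such that $\langle u'(s),u'(t)\rangle>0$ whenever $|s-t|\le\tau$. Let $c(s)\in(0,1)$ be the decrease of the third coordinate of $u$ on $[s,s+\tau]$.

Divide each $[j,j+1]$ into at least $j+1$ equal parts, so finely that the squared chord lengths sum to at most $2^{-j-2}\min_{[0,j+1]}c^2$. Denote the division points by $0=s_0<s_1<\cdots$, and put $u_n=u(s_n)$. Then
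$$\sum_{k\ge n}\|u_{k+1}-u_k\|^2\le\tfrac12c(s_n)^2.$$
For fixed $n$, the numbers
$$E_{nm}=\|u_m-u_n\|^2-\sum_{k=n}^{m-1}\|u_{k+1}-u_k\|^2,\qquad m\ge n+2,$$
have a positive infimum. Indeed, only finitely many $m$ satisfy $s_m-s_n\le\tau$, and for these the chords have pairwise positive inner products. For all other $m$, we have $E_{nm}\ge\frac12c(s_n)^2$.

Put $r_0=2$, $r_{n+1}=r_n/\langle u_n,u_{n+1}\rangle$ and $q_n=r_nu_n$. For $m>n$,
$$\frac{r_n}{r_m}=\prod_{k=n}^{m-1}\Big(1-\tfrac12\|u_{k+1}-u_k\|^2\Big)\ge1-\tfrac12\sum_{k=n}^{m-1}\|u_{k+1}-u_k\|^2.$$
Thus $r_n$ increases strictly to a finite limit $r_\infty$, and $\{q_n\}$ accumulates on the horizontal circle of radius $r_\infty$. The equality in (3.16) holds by definition. For $m\ge n+2$, the last display gives $\langle q_n,q_n-q_m\rangle\ge\frac12r_nr_mE_{nm}$. For $m<n$, this inner product is positive because $r_m<r_n$. This proves (3.16).

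Step 2. *The cone $K_1$.*

In $\mathbb R^3\times\mathbb R$, put
$$v=(0,1),\qquad z_n=\frac{(q_n,1)}{1+r_n^2},\qquad b_n=(q_n,-r_n^2).$$
Then $z_n-v=b_n/(1+r_n^2)$ and $\langle b_n,(q_m,1)\rangle=\langle q_n,q_m-q_n\rangle$. In particular, $\langle b_n,z_n\rangle=\langle b_n,z_{n+1}\rangle=0$. When the current iterate is $z_n$, the half-space $W$ in (1.3) is $\{z:\langle b_n,z\rangle\ge0\}$.

Let $f_n=\varepsilon_nb_{n+1}-b_n$ with $\varepsilon_n>0$. We have $\langle f_n,z_{n+1}\rangle=0$ and
$$\langle f_n,(q_n,1)\rangle=-\varepsilon_n\|q_{n+1}-q_n\|^2<0.$$
The $b_n$ are bounded, and $\langle b_n,b_m\rangle\ge r_nr_m(r_nr_m-1)\ge12$. Using this and (3.16), choose the $\varepsilon_n$ so small that
$$\langle f_n,z_m\rangle\ge0\quad\text{and}\quad\langle f_n,f_m\rangle\ge0\qquad\text{for all }m\ne n.\tag{3.17}$$
Define $K_1=\{z:\langle f_n,z\rangle\ge0\text{ for all }n\}$.

The projection of $z_n$ onto $\{z:\langle f_n,z\rangle\ge0\}$ is $z_n+tf_n$ for some $t>0$. By (3.17) it belongs to $K_1$, so it equals $P_{K_1}z_n$. A step with index 1 from $z_n$ therefore uses the half-space $\{z:\langle f_n,z\rangle\ge0\}$. The point $z_{n+1}$ lies on the boundaries of this half-space and of $W$, and $z_{n+1}-v$ is a positive multiple of $f_n+b_n$. By Lemma 2.2, the step leads to $z_{n+1}$.

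Step 3. *The half-spaces and the control.*

Let $e=(0,1,0)$, which is orthogonal to $q_0$. Put $f^\pm=(q_0\pm3e,-4)$ and
$$K_2=\{z:\langle f^+,z\rangle\ge0\},\qquad K_3=\{z:\langle f^-,z\rangle\ge0\}.$$
A first step with index 2 gives $x_2=v+4f^+/\|f^+\|^2$ and $W_2=K_2$. The vectors $f^\pm$ are distinct and have equal norms, so $\langle f^-,x_2\rangle<0$. A second step with index 3 therefore gives $x_3=P_{K_2\cap K_3}v$. This point is $z_0$, by Lemma 2.2, because $\langle f^\pm,z_0\rangle=0$ and $f^++f^-=2b_0$.

Steps with index 1 now produce $z_1,z_2,\dots$. The points $\pm r_\infty e$ are cluster points of $\{q_n\}$, and $3r_\infty>4$. Hence each of $K_2$ and $K_3$ contains infinitely many $z_n$. Whenever $z_n\in K_i$ with $i\in\{2,3\}$, insert one step with index $i$; it does not move the iterate. The resulting control is fair, and the cluster points of the iterates form a circle. $\square$

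### 3.4. A modified hybrid method for arbitrary fair control.

Divide the iteration into rounds. Put $m_0=1$, and let $m_{k+1}$ be the least $m>m_k$ such that $I_{m_k}\cup\dots\cup I_{m-1}=\{1,\dots,N\}$. Replace the last line of (1.3) by
$$x_{n+1}=P_{C_n\cap W_n\cap W_{m_k}}v,\qquad m_k\le n<m_{k+1}.\tag{3.18}$$
This stores one additional half-space and needs no advance knowledge of the control.

**Theorem 3.4.** *Let $S_1,\dots,S_N$ be $0$-admissible with $\mathcal D\ne\emptyset$. Under every fair control, the sequence (3.18) converges strongly to $P_{\mathcal D}v$.*

*Proof.* Take $v=0$. Lemma 2.4 holds with the same proof. For $m_k\le n<m_{k+1}$, we have $x_n\in W_{m_k}$, so (2.3) gives
$$\|x_n-x_{m_k}\|^2\le r^2-\|x_{m_k}\|^2\to0.$$
Every index is used in every round. By Lemma 2.4(2), each weak cluster point of $\{x_{m_k}\}$ lies in $\mathcal D$. Now apply Lemma 2.4(3). $\square$

## 4. APPLICATIONS

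We return to the split problems of Section 1, and then consider products without the hybrid step.

**Theorem 4.1.** *Consider the problems (1.1), with $\mathcal D\neq\emptyset$, and the mappings (1.2).*

1. *If $N\le3$, or if the bounded subsets of every $M_i$ are relatively compact, then (1.3) converges strongly to $P_{\mathcal D}v$ under every fair control.*
2. *Let $N\ge4$ and $0<\lambda<1$, and let $H_1=H_2$ be infinite dimensional. There are $N$ split variational inequalities with $A=I$ and a common solution, a point $v$, and a fair control for which (1.3) does not converge weakly.*
3. *For every $N$, the modification (3.18) converges strongly to $P_{\mathcal D}v$ under every fair control.*

*Proof.* Assertions (1) and (3) follow from Lemma 2.3 and Theorems 3.1 and 3.4. For the compact case, note that $\{x_n\}$ is bounded, and that $S_ix_n\in M_i$ and $x_n-S_ix_n\to0$ for $i\in I_n$. Hence $\{x_n\}$ is relatively compact.

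For (2), take $T_1,\dots,T_4$ from Theorem 3.2. Put $T_i=I$ for $i>4$, and insert these indices infinitely often into the control. Let $M_i=Q_i=H_1$, $B_i=0$, $\mathcal F_i=I-T_i$ and $\mu=1$. Each $\mathcal F_i$ is $1$-inverse strongly monotone, and (1.2) reduces to $S_i=(1-\lambda)I+\lambda T_i$. $\square$

Assertions (1) and (3) also cover the equilibrium and minimization problems of [7, Section 4], since these are instances of (1.1).

**Theorem 4.2.** *In every infinite dimensional Hilbert space, there are firmly nonexpansive mappings $T_1,\dots,T_4$ fixing $0$, a fair sequence of indices $i(n)$, and an initial point for which $X_{n+1}=T_{i(n)}X_n$ does not converge weakly.*

*Proof.* Embed $H_0$ in the given space. In Lemma 3.3, take $\theta=1$, $\rho_{n_0}=1$ and $\rho_{n+1}=\rho_n/(1+Kh_n^2)$. The vectors $X_n=\rho_np_n$ and $w_n=X_{n+1}-X_n=\rho_{n+1}d_n$ satisfy its hypotheses, by (3.10). By (3.11) and Lemma 2.1, the prescriptions $T_{i(n)}X_n=X_{n+1}$ and $T_i0=0$ extend to firmly nonexpansive mappings. Lemma 3.2(4) gives two distinct weak cluster points. $\square$

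## 5. DISCUSSION

(1) The convergence theorem of Chidume and Nnakwe [7] remains valid. For at most three problems, or in finite dimensions, it holds under every fair control. However, the estimate (1.4) is not a general property of the hybrid step. In Theorems 3.2 and 3.3, the distances $\|x_n-v\|$ converge while the iterates fluctuate by a fixed amount infinitely often.

(2) Theorem 3.3 is the case $A=I$, $M_i=\mathbb R^4$, $B_i=0$, $T_i=2P_{K_i}-I$ and $\lambda=1$ of (1.2)–(1.3). For the same data and any fair control, every $\lambda\in(0,1)$ gives convergence by Theorem 4.1. Ordinary successive projections also converge, by [17].

(3) The waiting times in both counterexamples are unbounded, so there is no conflict with the theorems in [2, 8].

(4) The mappings in Theorems 3.2 and 4.2 come from an extension theorem. We do not claim that they are metric projections or gradient steps. In particular, Theorem 4.2 is a by-product of the construction and does not decide the question about metric projections considered in [5].
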